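# On preconditioned Invert-Lanczos processes and their exact convergence factor under flexible preconditioning

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Invert-Lanczos process for a symmetric positive definite matrix $A$ becomes the generalized Davidson iteration when its linear systems are solved only approximately. This paper extends the Chebyshev estimate for the smallest Ritz value from exact solves to preconditioners of any quality $\|I-B_j^{-1}A\|_A\le\gamma<1$, which may change in every step.

We assume that the iteration is not truncated and starts from a single vector whose Rayleigh quotient $\theta_0$ lies between consecutive eigenvalues $\lambda_i<\lambda_{i+1}$. The smallest Ritz value after $m$ steps then satisfies $\theta_m-\lambda_i\le Cq^{2m}(\theta_0-\lambda_i)$. Both $C$ and $q$ depend only on $\gamma$ and a reciprocal gap ratio $\kappa$, and not on the starting vector, the dimension or any multiplicities. The factor $q$ solves a scalar equation and is the smallest possible for this class of preconditioners. For a simple smallest eigenvalue and $\theta_0<\lambda_2$ we also obtain an explicit estimate which is optimal up to a factor 4 for every $m$.

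KEY WORDS: Elliptic eigenvalue problem; Flexible preconditioning; Lanczos methods; Generalized Davidson method; Ritz value.

## 1. Introduction

Discretizing a self-adjoint elliptic operator gives a large eigenvalue problem $Ax=\lambda Mx$ with symmetric positive definite matrices. The lower end of its spectrum is well approximated in Krylov subspaces generated by $A^{-1}M$. In practice $A^{-1}$ has to be replaced by a multigrid cycle or an inner iteration, and the subspaces lose their Krylov structure. We determine how much of the speed of the Invert-Lanczos process remains.

### 1.1. Simplifications

In an $M$-orthonormal eigenbasis we have $M=I$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1\le\dots\le\lambda_n$. The eigenvectors are the unit vectors $e_l$, and the Rayleigh quotient is $\rho(x)=(x,Ax)/(x,x)$. Eigenvalues may be multiple. We fix an index $i$ with $\lambda_i<\lambda_{i+1}<\lambda_n$ and put

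$$
\kappa=\frac{\lambda_i^{-1}-\lambda_n^{-1}}{\lambda_i^{-1}-\lambda_{i+1}^{-1}}>1,\qquad q_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Delta(\theta)=\frac{\theta-\lambda_i}{\lambda_{i+1}-\theta}.
$$

The upper estimates proved below remain valid if $\kappa$ is replaced by any larger number. This also covers the case $\lambda_{i+1}=\lambda_n$.

### 1.2. Preconditioning

Step $j$ uses a symmetric positive definite matrix $B_j$ with

$$
\|I-B_j^{-1}A\|_A\le\gamma,\qquad 0\le\gamma<1. \tag{1}
$$

No relation between different $B_j$ is assumed. This is called *flexible preconditioning*. Each step adds the preconditioned residual of the current Ritz vector to the trial subspace. The smallest Ritz value after $m$ steps is denoted by $\theta_m$; see Algorithm 1.

### 1.3. Known estimates

For $\gamma=0$ and $i=1$, Neymeyr [11, Thm. 3.4] proved

$$
\theta_m-\lambda_1\le(\lambda_n-\lambda_1)\left(\frac{\tan\varphi(e_1,x_0)}{T_m\big(\frac{\kappa+1}{\kappa-1}\big)}\right)^2. \tag{2}
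$$

Here $T_m$ is the Chebyshev polynomial and $\varphi(e_1,x_0)$ is the angle between $e_1$ and the starting vector. The factor $\lambda_n-\lambda_1$ grows under mesh refinement. It is absent from

$$
\Delta(\theta_m)\le T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}\Delta(\theta_0)=\Big(\frac{2q_0^m}{1+q_0^{2m}}\Big)^2\Delta(\theta_0), \tag{3}
$$

which holds for $\gamma=0$ and $\lambda_i<\theta_0<\lambda_{i+1}$. See Knyazev [6] for $i=1$, and Zhou and Neymeyr [19] for general $i$ and for refinements using further eigenvalues.

For $\gamma>0$, the sharp estimate for preconditioned steepest descent (PSD) in [12] gives

$$
\Delta(\theta_m)\le\sigma^{2m}\Delta(\theta_0),\qquad \frac{1+\sigma}{1-\sigma}=\kappa\,\frac{1+\gamma}{1-\gamma}. \tag{4}
$$

This bound takes no advantage of the growing subspace. In the limit $\gamma\to1$, flexible preconditioning can cause stationarity [11, Thm. 4.3]. Note also that (3) and (4) become void as $\theta_0\to\lambda_{i+1}$, as does (2) if $\varphi(e_1,x_0)\to\pi/2$.

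Subspace acceleration in the generalized Davidson method was studied by Ovtchinnikov [14]. Recent local results for other accelerated eigensolvers are given in [16, 17]. For linear systems, Golub and Ye [2] and Notay [13] analyze conjugate gradients with a preconditioner that varies around a fixed one. Knyazev and Lashuk [7] show that, under (1) alone, conjugate gradients can be as slow as steepest descent. A sharp bound for flexible GMRES is due to Güttel and Nyman [4].

### 1.4. Overview and aim

Let $\langle\cdot\rangle$ be the mean value over the unit circle $|z|=1$. For $0<t<1$ define

$$
P_t(z)=|1-tz|^{-2},\qquad \Phi(t)=\min_{1\le w\le\kappa}\big(\log\langle wP_t\rangle-\langle\log w\rangle\big), \tag{5}
$$

where $w$ runs over the measurable functions on the circle with values in $[1,\kappa]$. Let $q\in[q_0,1)$ be the unique solution of

$$
\Phi(q)=\beta,\qquad \beta:=-\log(1-\gamma^2). \tag{6}
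$$

Our aim is to show that, under (1) and for $\lambda_i<\theta_0<\lambda_{i+1}$,

$$
\theta_m-\lambda_i\le C(\kappa,\gamma)\,q^{2m}\,(\theta_0-\lambda_i),
$$

and that no smaller factor than $q$ is possible. This extends (2) and (3) to all $\gamma<1$. It strictly improves the convergence factor in (4), and it does not degenerate as $\theta_0\to\lambda_{i+1}$. For $i=1$ we also prove (3) for every $\gamma<1$, with $q$ in place of $q_0$.

The results concern the smallest Ritz value of the non-truncated iteration. Unlike (2), they need $\theta_0<\lambda_{i+1}$. For $\gamma>0$ we prove the existence of $C(\kappa,\gamma)$ but do not compute it. The estimates apply to a fixed preconditioner as well, but optimality is claimed only for flexible preconditioning.

Section 2 puts the iteration into a normal form. Section 3 proves the upper estimates, and Section 4 constructs the cases of poorest convergence.

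## 2. The non-truncated preconditioned iteration

**Algorithm 1.** Given $x_0\ne0$, let $V_0=\operatorname{span}\{x_0\}$. For $j=0,1,\dots$:

1. Compute $\theta_j=\rho(x_j)$ and $d_j=B_j^{-1}(Ax_j-\theta_jx_j)$.
2. Put $V_{j+1}=V_j+\operatorname{span}\{d_j\}$.
3. Take a minimizer $x_{j+1}$ of $\rho$ in $V_{j+1}$, with $x_{j+1}=x_j$ if $d_j=0$.

This is the generalized Davidson iteration [9]. It is also the initialization phase of the $(k)$-schemes in [11]. For $B_j=A$ it is the Invert-Lanczos process in $\operatorname{span}\{x_0,A^{-1}x_0,\dots,A^{-m}x_0\}$.

### 2.1. A normal form

Let

$$
H=\frac{\lambda_i^{-1}I-A^{-1}}{\lambda_i^{-1}-\lambda_{i+1}^{-1}},\qquad \varepsilon_j=\frac{\lambda_i^{-1}-\theta_j^{-1}}{\lambda_i^{-1}-\lambda_{i+1}^{-1}}.
$$

The eigenvalues $h_1,\dots,h_i$ of $H$ are nonpositive, $h_i=0$, and all other eigenvalues lie in $[1,\kappa]$.

We multiply all vectors and subspaces by $A^{1/2}$ and keep their names. Then $\varepsilon_j$ is the smallest Ritz value of $H$ in $V_j$, with Ritz vector $x_j$ and residual $r_j=(H-\varepsilon_j)x_j\perp V_j$. The new direction is a positive multiple of

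$$
C_jr_j,\qquad\text{where}\quad C_j=A^{1/2}B_j^{-1}A^{1/2},\quad\|I-C_j\|\le\gamma. \tag{7}
$$

We write

$$
\delta_j=\varepsilon_j-\varepsilon_{j+1},\qquad a_j=\frac{\varepsilon_j}{1-\varepsilon_j}=\frac{\lambda_{i+1}}{\lambda_i}\Delta(\theta_j).
$$

The condition $\lambda_i<\theta_m\le\theta_0<\lambda_{i+1}$ becomes

$$
0<\varepsilon_m\le\varepsilon_0<1. \tag{8}
$$

**Lemma 2.1.** *Assume (8). Then $\varepsilon_0>\dots>\varepsilon_m$, and $x_0,\dots,x_j$ is a basis of $V_j$ for $j\le m$. A unit vector $u_j\in V_{j+1}$ orthogonal to $V_j$ satisfies*

$$
(r_j,u_j)^2\ge(1-\gamma^2)\|r_j\|^2>0,\qquad j<m. \tag{9}
$$

*Moreover, for $j\le k\le m$,*

$$
(x_j,Hx_k)=\varepsilon_k(x_j,x_k),\qquad (r_j,r_k)=(x_j,H(H-\varepsilon_k)x_k). \tag{10}
$$

*Proof.* As $\varepsilon_j$ is not an eigenvalue, $r_j\ne0$. By (7), the distance from $r_j$ to $V_{j+1}$ is at most $\gamma\|r_j\|$. Together with $r_j\perp V_j$ this gives $V_{j+1}\ne V_j$ and (9). So $x_j$ is not a Ritz vector in $V_{j+1}$. Hence $\varepsilon_{j+1}<\varepsilon_j$ and $x_{j+1}\notin V_j$. Both identities in (10) follow from $r_k\perp x_j$. □

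### 2.2. Green's matrices and Schur products

For a sequence $b_0\ge\dots\ge b_m>0$ let $\Gamma(b)=[b_{\max(j,k)}]_{j,k=0}^m$ be its Green's matrix. If $U$ is the upper triangular matrix of ones, then

$$
\Gamma(b)=U\operatorname{diag}(b_0-b_1,\dots,b_{m-1}-b_m,b_m)\,U^T. \tag{11}
$$

In particular, $\Gamma(b)$ is positive semidefinite.

Let $\circ$ denote the entrywise product, and let $\mu_0(X)\ge\mu_1(X)\ge\dots$ be the eigenvalues of a symmetric matrix $X$. Besides the Courant-Fischer and interlacing theorems, we use four facts about positive semidefinite matrices $X,Y$.

- **(M1)** $X\circ Y$ is positive semidefinite (Schur; see [5]).
- **(M2)** $\det(X\circ Y)\ge\det X\prod_jY_{jj}$ (Oppenheim; see [5]).
- **(M3)** If $Y$ has unit diagonal, then the eigenvalues of $X$ majorize those of $X\circ Y$ (Bapat and Sunder [1]).
- **(M4)** If $y_0\le y_1\le\dots$ are the eigenvalues of $Y$, then $\operatorname{tr}(XY)\ge\sum_ky_k\mu_k(X)$ (see [8]).

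## 3. Convergence estimates

The link between the Ritz values and the function $\Phi$ is

$$
\psi(y)=\min_{1\le s\le\kappa}\big(sy-\log(sy)-1\big),\qquad y>0.
$$

This function vanishes on $[1/\kappa,1]$, decreases to the left of this interval and increases to the right of it. The minimizing $s$ is the point of $[1,\kappa]$ closest to $1/y$. Differentiation then shows that $\psi(y)$ is convex in $\log y$.

We shall bound $\operatorname{tr}\psi(D\Gamma(a)D)$, with a positive diagonal matrix $D$, in two ways. The lower bound involves the error reduction $a_m/a_0$, and the upper bound involves $\gamma$.

### 3.1. The convergence factor

**Lemma 3.1.** *The minimum in (5) is attained by a continuous function with $w(\bar z)=w(z)$, and*

$$
\Phi(t)=\min_{c>0}\langle\psi(cP_t)\rangle. \tag{12}
$$

*The function $\Phi$ is convex in $\log t$, vanishes on $(0,q_0]$, and is an increasing bijection from $[q_0,1)$ onto $[0,\infty)$.*

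*Proof.* Minimize $\langle cwP_t-\log(cwP_t)-1\rangle$ over $c>0$ and $w$. Minimizing first over $c$ gives (5), because $\langle\log P_t\rangle=0$. Minimizing first over $w$ gives (12). The minimum over $c$ exists since $\psi$ tends to infinity at $0$ and at $\infty$. The corresponding minimizer is $w=\min\{\kappa,\max\{1,1/(cP_t)\}\}$.

For $c>0$ and real $b$, the function $\zeta\mapsto\psi(c|\zeta|^b|1-\zeta|^{-2})$ is a convex function of a harmonic function on $0<|\zeta|<1$. It is therefore subharmonic, and its circular mean $\langle\psi(ct^bP_t)\rangle$ is convex in $\log t$. This mean is at least $\Phi(t)$, and $b,c$ can be chosen to give equality at any two prescribed values of $t$. So $\Phi$ is convex in $\log t$.

By (12), $\Phi(t)=0$ exactly if $\max P_t/\min P_t=(1+t)^2/(1-t)^2\le\kappa$, that is, if $t\le q_0$. Finally, $\langle P_t\rangle=1/(1-t^2)$ gives $\Phi(t)\ge-\log(\kappa(1-t^2))$, which tends to infinity as $t\to1$. □

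Thus (6) defines $q$. We have $q=q_0$ for $\gamma=0$, and $q\to1$ as $\gamma\to1$.

### 3.2. A lower bound for Green's matrices

The next proof uses Jacobi's transformation of a tridiagonal form by a positive solution. It also uses the convexity of norms under diagonal scaling; cf. [15].

**Lemma 3.2.** *Let $m\ge1$, let $a_0>\dots>a_m>0$ be arbitrary numbers, and define $t\in(0,1)$ by*

$$
\tau:=\sqrt{a_m/a_0}=\frac{2t^m}{1+t^{2m}}.
$$

*Then $\operatorname{tr}\psi(D\Gamma(a)D)\ge m\Phi(t)$ for every positive diagonal matrix $D$.*

*Proof.* Put $J=(D\Gamma(a)D)^{-1}$ and $\chi(y)=\psi(1/y)$, so that the trace in question is $\operatorname{tr}\chi(J)$. By (11), for $v\in\mathbb C^{m+1}$,

$$
(Dv)^*J(Dv)=\sum_{j<m}\frac{|v_j-v_{j+1}|^2}{a_j-a_{j+1}}+\frac{|v_m|^2}{a_m}. \tag{13}
$$

*Step 1: a periodic restriction.* Let $g_j=a_j-a_0\tau t^m$. Then $g_0=a_0(1-t^{2m})/(1+t^{2m})$ and $g_m=\tau t^mg_0$, so all $g_j$ are positive. For $|z|=1$ consider the hyperplane of all vectors $Dv$ with

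$$
v_j=g_j(tz)^{-j}y_j\quad(0\le j\le m),\qquad y_m=y_0.
$$

On this hyperplane $|v_m|=\tau|v_0|$. We insert the identity

$$
|v_j-v_{j+1}|^2=g_jg_{j+1}\Big|\frac{v_j}{g_j}-\frac{v_{j+1}}{g_{j+1}}\Big|^2+(g_j-g_{j+1})\Big(\frac{|v_j|^2}{g_j}-\frac{|v_{j+1}|^2}{g_{j+1}}\Big)
$$

into (13). Since $g_j-g_{j+1}=a_j-a_{j+1}$, the second terms telescope. Together with the last term of (13) they give

$$
\frac{|v_0|^2}{g_0}-\frac{|v_m|^2}{g_m}+\frac{|v_m|^2}{a_m}=\frac{|v_0|^2}{g_0}\Big(1-\tau t^{-m}+\frac{g_0}{a_0}\Big)=0.
$$

Hence (13) equals $\sum_{j<m}\alpha_j|y_{j+1}-tzy_j|^2$, and $\|Dv\|^2=\sum_{j<m}\alpha_j'|y_j|^2$, with positive numbers $\alpha_j,\alpha_j'$ independent of $z$.

The Ritz values $\vartheta_1,\dots,\vartheta_m$ of $J$ in the hyperplane are therefore the squared singular values of $D_1(S-tzI)D_2$. Here $S$ is the cyclic shift on $\mathbb C^m$, and $D_1,D_2$ are positive diagonal matrices independent of $z$.

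The $\vartheta_k$ interlace the eigenvalues of $J$. Assign to each $\vartheta_k<1$ its lower neighbor in the interlacing order, and to each $\vartheta_k\ge1$ its upper neighbor. This assignment is injective and does not decrease $\chi$. As $\chi\ge0$,

$$
\operatorname{tr}\chi(J)\ge\sum_k\chi(\vartheta_k). \tag{14}
$$

*Step 2: removing the scalings.* Let $f_k$ be the sum of the logarithms of the $k$ largest singular values of $D_1(S-tzI)D_2$, regarded as a function of $(\log D_1,\log D_2)$. For positive diagonal $E,F$ and any square $Y$, the number $\|EYF\|^2$ is the spectral radius of $Y^*E^2YF^2$. Thus

$$
\|EYF\|^2\le\|Y\|\,\|E^2YF^2\|.
$$

Applied to $k$th compound matrices, this shows that the continuous function $f_k$ is midpoint convex, hence convex.

Further, $f_k$ is invariant under a simultaneous cyclic shift of the two diagonals. Averaging over these shifts replaces $D_1,D_2$ by multiples of $I$. It does not increase $f_k$, and it leaves $f_m$ unchanged.

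Put $c=\det(D_1D_2)^{2/m}$. We have shown that the numbers $\log\vartheta_k$ majorize the numbers $\log(c|\zeta-tz|^2)$ with $\zeta^m=1$. Since $\chi(y)$ is convex in $\log y$, (14) yields

$$
\operatorname{tr}\chi(J)\ge\sum_{\zeta^m=1}\chi(c|\zeta-tz|^2).
$$

The mean of the right side over $z$ is $m\langle\psi(P_t/c)\rangle\ge m\Phi(t)$. □

### 3.3. Green's matrices generated by Ritz values

Now let $a_j=\varepsilon_j/(1-\varepsilon_j)$ again. For $i=1$, a Schur product removes the nonlinearity of the eigenvalue problem.

**Lemma 3.3.** *Assume (8) and $i=1$. Then $\operatorname{tr}\psi(D\Gamma(a)D)\le m\beta$ for some positive diagonal $D$.*

*Proof.* Since $\varepsilon_j<1$, we can normalize $(x_j,e_1)=1$. Let $G=[(r_j,r_k)]_{j,k=0}^m$. For $l\ge2$ put

$$
Y_l=\Gamma\Big(\frac{h_l-\varepsilon}{1-\varepsilon}\Big)\circ\big[(x_j,e_l)(x_k,e_l)\big]_{j,k=0}^m.
$$

The sequence $(h_l-\varepsilon_j)/(1-\varepsilon_j)=1+(h_l-1)/(1-\varepsilon_j)$ is positive and nonincreasing in $j$. So $Y_l$ is positive semidefinite by (M1). Expand (10) in the eigenbasis, use $h_1=0$, and divide by $1-\varepsilon_k$. This gives

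$$
\sum_{l\ge2}Y_l=\Gamma(a),\qquad \sum_{l\ge2}h_lY_l=\Gamma\Big(\frac1{1-\varepsilon}\Big)\circ G=:G'.
$$

Consequently $\Gamma(a)\le G'\le\kappa\Gamma(a)$.

The vector $u_j$ is orthogonal to $r_{j+1},\dots,r_m$. By (9), the squared distance from $r_j$ to their span is at least $(1-\gamma^2)\|r_j\|^2$. Hence $\det G\ge e^{-m\beta}\prod_jG_{jj}$, and (M2) gives $\det G'\ge e^{-m\beta}\prod_jG'_{jj}$.

Choose $D$ so that $DG'D$ has unit diagonal. By Courant-Fischer, $\mu_k(DG'D)=s_k\,\mu_k(D\Gamma(a)D)$ with $s_k\in[1,\kappa]$. The definition of $\psi$ now gives

$$
\operatorname{tr}\psi(D\Gamma(a)D)\le\operatorname{tr}(DG'D)-\log\det(DG'D)-(m+1)\le m\beta.\qquad\square
$$

For $i>1$, the components of the $x_j$ in $\operatorname{span}\{e_1,\dots,e_i\}$ need not be collinear, and a different argument is required. Let $\pi_j$ be the product of the $j$ largest Ritz values of $H$ in $V_j$, with $\pi_0=1$. The compression of $H$ to $V_j$ then has determinant $\varepsilon_j\pi_j$.

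**Lemma 3.4.** *Assume (8), let $i$ be arbitrary, and let $0\le\nu<m$. For some positive diagonal $D$,*

$$
\operatorname{tr}\psi\big(D\,\Gamma(a_\nu,\dots,a_m)\,D\big)\le(m-\nu)\beta+\log\frac{\kappa^\nu}{\pi_\nu(1-\varepsilon_\nu)}.
$$

*Proof. Step 1: reduction to semidefinite $H$.* The form $(x,Hy)$ is positive definite on $V_m$. By Sylvester's law of inertia, the $H$-orthogonal complement of $V_m$ contains linearly independent, mutually $H$-orthogonal vectors $y_1,\dots,y_i$ with $(y_k,Hy_k)=-b_k^2\le0$.

Extend $H$ to $H\oplus I$ on $\mathbb R^{n+i}$, and compress this matrix to

$$
Z=V_m\oplus\operatorname{span}\{y_k+b_ke_{n+k}:1\le k\le i\}.
$$

The compression is positive semidefinite, and its kernel is the second summand, of dimension $i$. By interlacing, its other eigenvalues lie in $[1,\kappa]$.

Replace $H$ by this compression. All Ritz pairs in $V_0,\dots,V_m$ are unchanged, and the residuals are replaced by their projections onto $Z$. Thus (9) and (10) persist, and $r_m\ne0$ still holds. We may therefore assume $H\le H^2\le\kappa H$. We normalize $\|x_j\|=1$.

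*Step 2: a determinant inequality.* For $j<m$ and $v\in V_j$,

$$
(x_{j+1}-v,H(x_{j+1}-v))\ge\varepsilon_{j+1}-2\varepsilon_{j+1}\|v\|+\varepsilon_j\|v\|^2\ge\frac{\varepsilon_{j+1}\delta_j}{\varepsilon_j}.
$$

By (10), we also have $|(r_j,u_j)(u_j,x_{j+1})|=|(r_j,x_{j+1})|=\delta_j|(x_j,x_{j+1})|\le\delta_j$. The Schur complement formula gives

$$
\frac{\varepsilon_{j+1}\pi_{j+1}}{\varepsilon_j\pi_j}=\min_{y\in u_j+V_j}(y,Hy)\ge\frac{\varepsilon_{j+1}\delta_j}{\varepsilon_j\,(u_j,x_{j+1})^2}\ge\frac{\varepsilon_{j+1}}{\varepsilon_j}\,\frac{(r_j,u_j)^2}{\delta_j}.
$$

With (9) we obtain

$$
\pi_{j+1}\ge e^{-\beta}\,\pi_j\,\|r_j\|^2/\delta_j. \tag{15}
$$

Let the columns of $W$ be an orthonormal basis of $V_m$. Let $s_0\le\dots\le s_m$ be the eigenvalues of the pencil $(W^TH^2W,\,W^THW)$. They lie in $[1,\kappa]$.

The quotient $\det(W^THW)^2/\det(W^TH^2W)$ is the product of the squared cosines of the principal angles between $V_m$ and $HV_m$. The vector $Hx_m$ has the projection $\varepsilon_mx_m$ onto $V_m$. So this product is at most $\varepsilon_m^2/\|Hx_m\|^2\le\varepsilon_m^2/\|r_m\|^2$. Therefore

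$$
s_0\cdots s_m\ge\pi_m\|r_m\|^2/\varepsilon_m.
$$

Put $\varepsilon=(\varepsilon_\nu,\dots,\varepsilon_m)^T$ and $E=\operatorname{diag}(\|r_\nu\|^{-1},\dots,\|r_m\|^{-1})$. Using (15), (11) and $s_k\le\kappa$, we arrive at

$$
s_0\cdots s_{m-\nu}\,\det(E\Gamma(\varepsilon)E)\ge\kappa^{-\nu}\pi_\nu\,e^{-(m-\nu)\beta}. \tag{16}
$$

*Step 3: a trace inequality.* Let $X=[x_\nu,\dots,x_m]$, $K=X^THX$ and $Q=X^TH^2X$. By (10), $K=\Gamma(\varepsilon)\circ X^TX$. Define

$$
F=E\big(\Gamma(\varepsilon)-\varepsilon\varepsilon^T\big)E.
$$

For $j\le k$ we have $\varepsilon_k-\varepsilon_j\varepsilon_k=(1-\varepsilon_j)a_k(1-\varepsilon_k)$. Hence $F=D\,\Gamma(a_\nu,\dots,a_m)\,D$ with a positive diagonal $D$. Since $\varepsilon$ is the first column of $\Gamma(\varepsilon)$,

$$
\det F=(1-\varepsilon_\nu)\det(E\Gamma(\varepsilon)E). \tag{17}
$$

By Courant-Fischer, the eigenvalues of $K^{-1}Q$ in increasing order are at least $s_0,\dots,s_{m-\nu}$. It follows that

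$$
\operatorname{tr}\big(E(Q-K)E\big)\ge\sum_k(s_k-1)\mu_k(EKE)\ge\sum_k(s_k-1)\mu_k(E\Gamma(\varepsilon)E)\ge\sum_k(s_k-1)\mu_k(F).
$$

The first inequality is (M4) for $K^{1/2}E^2K^{1/2}$ and $K^{-1/2}QK^{-1/2}-I$. The second follows from (M3) by summation by parts, since the $s_k$ are nondecreasing. The third uses $F\le E\Gamma(\varepsilon)E$ and $s_k\ge1$.

Now $\|r_j\|^2=(Q-K)_{jj}+\varepsilon_j(1-\varepsilon_j)$. Dividing by $\|r_j\|^2$ and summing gives

$$
m-\nu+1=\operatorname{tr}\big(E(Q-K)E\big)+\operatorname{tr}F\ge\sum_ks_k\mu_k(F).
$$

By the definition of $\psi$, we conclude that $\operatorname{tr}\psi(F)\le-\log\prod_ks_k\mu_k(F)$. The assertion follows from (16) and (17). □

### 3.4. Starting values close to $\lambda_{i+1}$

The preceding lemmas control $a_m/a_0$, but $a_0$ is unbounded as $\theta_0\to\lambda_{i+1}$. We next show that the iteration leaves this end of the interval within a fixed number of steps.

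**Lemma 3.5.** *Let $c=\sqrt{1-\gamma^2}$, $k=\lceil5\kappa/c^3\rceil$ and $m_0=2k+1$. There is a number $\eta_*\in(0,1/2]$, depending only on $\kappa$ and $\gamma$, such that $\varepsilon_0<1$ implies $\varepsilon_{m_0}\le1-\eta_*$.*

*Proof.* Put $m=m_0$ and $\eta_j=1-\varepsilon_j$. If the assertion fails, there is a sequence of problems and runs, with $\kappa$ and $\gamma$ fixed, for which (8) holds and $\eta_m\to0$. The numbers $n$ and $i$ may vary. All limits and Landau symbols refer to this sequence. For $j<m$ we have $\eta_j\to0$ and $\delta_j=\eta_{j+1}-\eta_j\to0$.

*Step 1: two Cauchy-Schwarz inequalities.* The form of $H-\varepsilon_{j+1}$ is positive semidefinite on $V_{j+1}$ and bounded there by $\kappa$. Applying the Cauchy-Schwarz inequality to $x_j,u_j$ and using (9) gives

$$
\|r_j\|\le c^{-1}\sqrt{\kappa\delta_j}\,\|x_j\|,\qquad j<m. \tag{18}
$$

The form $b(x,y)=(Hx,(H-I)y)$ is positive semidefinite because $H$ has no eigenvalue in $(0,1)$. By (10),

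$$
b(x_j,x_l)=(r_j,r_l)-\varepsilon_l\eta_l(x_j,x_l),\qquad j\le l.
$$

In particular $0\le b(x_j,x_j)\le\|r_j\|^2$. Thus

$$
\varepsilon_j\eta_j\|x_j\|^2\le\|r_j\|^2,\qquad \varepsilon_l\eta_l\,|(x_j,x_l)|\le2\|r_j\|\|r_l\|\quad(j\le l). \tag{19}
$$

*Step 2: the Ritz vectors stay close to $x_0$.* Let $W=\operatorname{span}\{u_0,\dots,u_{m-1}\}=V_m\cap x_0^\perp$. We claim that

$$
\|v\|=O(\|(H-I)v\|)\quad\text{uniformly for }v\in W. \tag{20}
$$

Otherwise, along a subsequence, there are unit vectors $v\in W$ with $\|(H-I)v\|\to0$. Then $b(v,v)\to0$, and so $b(x_j,v)=o(\|r_j\|)$. In the identity

$$
b(x_j,v)=(r_j,(H-I)v)+\varepsilon_j(r_j,v)-\varepsilon_j\eta_j(x_j,v),
$$

the first term on the right is $o(\|r_j\|)$, and so is the last by (19). Hence $(r_j,v)=o(\|r_j\|)$ for $j<m$. On the other hand,

$$
(r_j,v)=\sum_{l=j}^{m-1}(r_j,u_l)(u_l,v).
$$

By (9) we obtain $(u_j,v)\to0$ successively for $j=m-1,\dots,0$. This contradicts $\|v\|=1$ and proves (20).

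For unit vectors $x_j$ with $j<m$, (18) gives $\|(H-I)x_j\|\to0$. By (20), the component of $x_j$ in $W$ tends to zero. We may therefore rescale so that $\|x_0\|=1$, $x_j-x_0\in W$ and $\|x_j-x_0\|\to0$ for $j<m$.

*Step 3: bounding a residual by the previous decrease.* Let $1\le j<m$ and $p=x_j-x_{j-1}\in W\cap V_j$. Then

$$
(H-\varepsilon_j)p=r_j-r_{j-1}-\delta_{j-1}x_{j-1}.
$$

Since $\varepsilon_j\to1$, (18) and (20) give $\|p\|=O(\|r_j\|+\sqrt{\delta_{j-1}})$. Further,

$$
(p,(H-\varepsilon_{j+1})p)=\delta_{j-1}\|x_{j-1}\|^2+\delta_j\|p\|^2,\qquad (u_j,(H-\varepsilon_{j+1})p)=(u_j,r_j-r_{j-1}).
$$

The Cauchy-Schwarz inequality for this form on $V_{j+1}$, together with (9), yields

$$
c\|r_j\|\le\|r_{j-1}\|+\sqrt{\kappa\delta_{j-1}}\,\|x_{j-1}\|+\sqrt{\kappa\delta_j}\,\|p\|.
$$

The last term is $o(\|r_j\|+\sqrt{\delta_{j-1}})$. With (18) it follows that

$$
\|r_j\|\le(2c^{-2}+o(1))\sqrt{\kappa\delta_{j-1}}. \tag{21}
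$$

*Step 4: the contradiction.* In (19), use (18) for $r_j$ and (21) for $r_l$. Since $(x_j,x_l)\to1$ and $k>4\kappa/c^3$, we eventually have

$$
\eta_l^2\le k^2\delta_j\delta_{l-1},\qquad 0\le j<l\le2k.
$$

As $\delta_0+\dots+\delta_{k-1}<\eta_k$, some $j<k$ satisfies $\delta_j<\eta_k/k$. For $l=k+1,\dots,2k$ this gives

$$
\frac1{\eta_{l-1}}-\frac1{\eta_l}\ge\frac{\delta_{l-1}}{\eta_l^2}\ge\frac1{k^2\delta_j}>\frac1{k\eta_k}.
$$

Summation yields $1/\eta_k-1/\eta_{2k}>1/\eta_k$, which is impossible. □

### 3.5. The Ritz value estimates

**Theorem 3.6.** *Let the preconditioners in Algorithm 1 satisfy (1), let $\lambda_i<\theta_0<\lambda_{i+1}$, and let $q$ be given by (6). Then the following estimates hold for all $m\ge1$.*

*(a) There is a constant $C$, depending only on $\kappa$ and $\gamma$, such that*

$$
\theta_m-\lambda_i\le C\,q^{2m}\,(\theta_0-\lambda_i). \tag{22}
$$

*(b) If $i=1$, so that $\lambda_1$ is simple, then*

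$$
\Delta(\theta_m)\le\Big(\frac{2q^m}{1+q^{2m}}\Big)^2\Delta(\theta_0). \tag{23}
$$

*(c) For arbitrary $i$, (23) holds with $q$ replaced by the solution $q_m\in(q,1)$ of*

$$
\Phi(q_m)=\beta+\frac1m\log\Big(1+\frac{\lambda_{i+1}}{\lambda_i}\Delta(\theta_0)\Big).
$$

*Proof.* If $\theta_m\le\lambda_i$, the left sides are nonpositive. So we assume (8).

*Parts (b) and (c).* Define $t$ from $a_m/a_0=\Delta(\theta_m)/\Delta(\theta_0)$ as in Lemma 3.2. For $i=1$, Lemmas 3.2 and 3.3 give $\Phi(t)\le\beta$, hence $t\le q$. For arbitrary $i$, Lemma 3.4 with $\nu=0$ gives $\Phi(t)\le\beta+m^{-1}\log(1+a_0)$, hence $t\le q_m$. Both parts follow because $2t^m/(1+t^{2m})$ is increasing in $t$.

*Part (a).* Since

$$
\frac{\theta_m-\lambda_i}{\theta_0-\lambda_i}=\frac{\theta_m}{\theta_0}\,\frac{\varepsilon_m}{\varepsilon_0}\le\frac{\varepsilon_m}{\varepsilon_0},
$$

it suffices to show $\varepsilon_m\le Cq^{2m}\varepsilon_0$.

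First let $\gamma>0$, and take $m_0,\eta_*$ from Lemma 3.5. For $m\le m_0$ any $C\ge q^{-2m_0}$ works. For $m>m_0$, let $\nu\le m_0$ be the first index with $\varepsilon_\nu\le1-\eta_*$.

If $\nu\ge1$, interlacing shows that the $\nu$ largest Ritz values in $V_\nu$ are at least $\varepsilon_{\nu-1}>1/2$. Thus $\pi_\nu\ge2^{-\nu}$, which also holds for $\nu=0$. The logarithm in Lemma 3.4 is therefore at most

$$
\ell=\log\big((2\kappa)^{m_0}/\eta_*\big).
$$

Apply Lemma 3.2 to $a_\nu,\dots,a_m$. The resulting $t$ satisfies

$$
a_m\le4t^{2(m-\nu)}a_\nu,\qquad\Phi(t)\le\beta+\frac{\ell}{m-\nu}.
$$

If $t>q$, convexity in $\log t$ and the values $\Phi(q_0)=0$, $\Phi(q)=\beta$ give

$$
\Phi(t)\ge\beta+\beta\,\frac{\log(t/q)}{\log(q/q_0)}.
$$

Hence $t^{m-\nu}\le q^{m-\nu}(q/q_0)^{\ell/\beta}$, and this is trivially true for $t\le q$. Using $\varepsilon_m\le a_m$ and $a_\nu\le\varepsilon_0/\eta_*$, we obtain (22) with

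$$
C=4\,\eta_*^{-1}q^{-2m_0}(q/q_0)^{2\ell/\beta}.
$$

Now let $\gamma=0$. Then $V_m$ contains $p(H)x_0$ for every polynomial $p$ of degree at most $m$. Substitute $h=1+(\kappa-1)\sin^2(\omega/2)$ and take

$$
p(h)=\sin(\omega/2)\,\sin\big((m-\tfrac12)\omega\big)=\tfrac12\big(\cos(m-1)\omega-\cos m\omega\big).
$$

This polynomial has degree $m$, and its $m$ zeros lie in $[1,\kappa]$. On this interval $p(h)^2\le(h-1)/(\kappa-1)$. Consequently

$$
\begin{aligned}
(h-\varepsilon_m)p(h)^2&\le\frac{\kappa}{\kappa-1}(h-\varepsilon_0)&&\text{for }1\le h\le\kappa,\\
(\varepsilon_m-h)p(h)^2&\ge\frac{\varepsilon_m}{\varepsilon_0}\,p(0)^2(\varepsilon_0-h)&&\text{for }h\le0.
\end{aligned}
$$

Insert these bounds into $\sum_l(h_l-\varepsilon_m)p(h_l)^2(x_0,e_l)^2\ge0$, and use

$$
\sum_{l>i}(h_l-\varepsilon_0)(x_0,e_l)^2=\sum_{l\le i}(\varepsilon_0-h_l)(x_0,e_l)^2>0.
$$

Since $(\kappa-1)p(0)^2=\sinh^2\big((m-\tfrac12)\log q_0\big)$, the result is

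$$
\frac{\varepsilon_m}{\varepsilon_0}\le\frac{\kappa}{(\kappa-1)p(0)^2}=\frac{4\kappa\,q_0^{2m-1}}{(1-q_0^{2m-1})^2}.
$$

This proves (22) with $C=4\kappa/(q_0(1-q_0)^2)$. □

**Remark 3.7.** If $\lambda_i=\lambda_1$, the theorem also bounds the angle $\varphi$ between the Ritz vector and the eigenspace of $\lambda_1$ in the original coordinates. Indeed, $\theta_m\ge\lambda_1\cos^2\varphi+\lambda_{i+1}\sin^2\varphi$ gives $\tan^2\varphi\le\Delta(\theta_m)$.

The preconditioners enter the proof only through (9). The theorem therefore also holds for nonsymmetric or nonlinear inner solvers which compute $A^{-1}(Ax_j-\theta_jx_j)$ with relative $A$-norm error at most $\gamma$.

### 3.6. Explicit bounds and mesh independence

**Lemma 3.8.** *Let $\xi=\gamma^2/(1-\gamma^2)$. Then*

$$
\sqrt\kappa+\kappa\xi\ \le\ \frac{1+q}{1-q}\ \le\ 6\sqrt\kappa+4\kappa\xi. \tag{24}
$$

*Moreover, $q$ is strictly smaller than the PSD factor $\sigma$ in (4).*

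*Proof.* Write $Z=(1+q)/(1-q)\ge\sqrt\kappa$. The function $\frac14(\sqrt\kappa+1)^2|1-q_0z|^2$ takes its values in $[1,\kappa]$. Inserting it into (5) gives

$$
1+\xi=e^{\Phi(q)}\le1+\frac{(q-q_0)^2}{1-q^2}=1+\frac{(Z-\sqrt\kappa)^2}{(\sqrt\kappa+1)^2Z}\le1+\frac{Z-\sqrt\kappa}{\kappa}.
$$

This is the lower bound.

Next let $w$ be a minimizer in (5) for $t=q$, and put $g=\exp\langle\log w\rangle\le\kappa$. Then $\langle wP_q\rangle=(1+\xi)g$. For $0\le u\le q$ and $b=(1+u)^2/(1+q)^2$ we have $bP_u\le P_q$. The arithmetic-geometric mean inequality gives $\langle wP_u\rangle\ge g$. With $y=(1+u)/(1-u)$, we have $b\ge y^2/(y+1)^2\ge1-2/y$. Therefore

$$
\frac{Z-y}{4}\le\frac{Z-y}{(1+q)^2}=\langle P_q-bP_u\rangle\le\langle w(P_q-bP_u)\rangle\le(1+\xi-b)g\le\kappa\Big(\xi+\frac2y\Big).
$$

If $Z\ge\sqrt{8\kappa}$, the choice $y=\sqrt{8\kappa}$ proves the upper bound. Otherwise that bound is trivial.

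Finally let $\alpha=\langle wP_q\operatorname{Re}z\rangle/\langle wP_q\rangle\in(-1,1)$. The same mean inequality gives

$$
g\le\langle|1-\alpha z|^2wP_q\rangle=(1-\alpha^2)(1+\xi)g,
$$

so $|\alpha|\le\gamma$. Since $\langle(1\pm\operatorname{Re}z)P_q\rangle=(1\pm q)/(1-q^2)$,

$$
\frac{1+\gamma}{1-\gamma}\ge\frac{1+\alpha}{1-\alpha}=\frac{\langle(1+\operatorname{Re}z)wP_q\rangle}{\langle(1-\operatorname{Re}z)wP_q\rangle}>\frac Z\kappa.
$$

The last inequality is strict because $w$ cannot equal both $1$ and $\kappa$ almost everywhere. Thus $q<\sigma$. □

For $q$ near 1, the asymptotic number of steps per digit is proportional to $(1+q)/(1-q)$. By (24), the order $\sqrt\kappa$ of the Invert-Lanczos process is retained as $\kappa\to\infty$ exactly if $\gamma=O(\kappa^{-1/4})$. The same exponent is known as a sufficient condition for accelerated gradient methods with relative errors; see the discussion in [18]. For $\kappa=10^4$ and $\gamma=0.1$, the quotient in (24) lies between 201 and 1005, while its PSD counterpart exceeds 12000.

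For mesh eigenproblems one may replace $\kappa$ by its upper bound $\lambda_{i+1}/(\lambda_{i+1}-\lambda_i)$. Then $\lambda_n$ no longer occurs in Theorem 3.6.

## 4. Poorest convergence

Algorithm 1 reaches an eigenvector after at most $n-1$ steps, so the dimension of a worst-case example must grow with $m$. The construction uses Szegő's lower bound for Toeplitz forms [3]. It also uses the representation of admissible preconditioners by reflections from [10, Lemma 2.3] and [7, Lemma 2.3].

**Theorem 4.1.** *Let $0\le\gamma<1$, $m\ge1$ and $n=i+m+3$. Prescribe $0<\lambda_1\le\dots\le\lambda_i<\lambda_{i+1}<\lambda_n$, and let $0<t<q$. Then there is a symmetric matrix $A$ of order $n$ with these eigenvalues and the following property. There are starting vectors with $\theta_0\downarrow\lambda_i$, and symmetric positive definite preconditioners satisfying (1), for which*

$$
\lim\frac{\theta_j-\lambda_i}{\theta_0-\lambda_i}=\lim\frac{\Delta(\theta_j)}{\Delta(\theta_0)}=t^{2j},\qquad j=0,\dots,m.
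$$

*Hence $q$ cannot be replaced by a smaller number in (22), and the bound (23) cannot be improved by more than a factor 4 for any $m$.*

*Proof.* Let $w$ be the minimizer for $\Phi(t)$ from Lemma 3.1. Define real symmetric matrices of order $m+1$ by

$$
G_{jk}=(1-t^2)\,t^{j+k}\langle z^{j-k}wP_t\rangle,\qquad K_{jk}=(1-t^2)\,t^{j+k}\langle z^{j-k}P_t\rangle=t^{2\max(j,k)}.
$$

As $1\le w\le\kappa$, we have $K\le G\le\kappa K$. So $H_+=G^{1/2}K^{-1}G^{1/2}$ has its spectrum in $[1,\kappa]$.

Let $g_0,\dots,g_m$ be the columns of $G^{1/2}$, and put $y_j=H_+^{-1}g_j$. Then $(y_j,g_k)=K_{jk}$. Comparing dimensions gives

$$
W_j:=\operatorname{span}\{y_k-y_{k+1}:k<j\}=\operatorname{span}\{g_j,\dots,g_m\}^\perp.
$$

For $j<m$ let $f_j$ be the orthogonal projection of $g_j$ onto $W_{j+1}$. Its norm is the distance from $g_j$ to $\operatorname{span}\{g_{j+1},\dots,g_m\}$. Hence, for some polynomial $p$ with $p(0)=1$,

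$$
\|f_j\|^2=(1-t^2)t^{2j}\langle|p|^2wP_t\rangle\ge(1-t^2)t^{2j}\exp\langle\log w\rangle=e^{-\Phi(t)}\|g_j\|^2. \tag{25}
$$

Here we used the arithmetic-geometric mean inequality and $\langle\log|p|\rangle\ge0$. Since $f_j\perp W_j$, we have $W_{j+1}=W_j+\operatorname{span}\{f_j\}$.

Let $h_1,\dots,h_i$ correspond to the prescribed eigenvalues as in Section 2.1, and put

$$
H=\operatorname{diag}(h_1,\dots,h_i)\oplus H_+\oplus\operatorname{diag}(1,\kappa).
$$

This defines a matrix $A$ with the required eigenvalues. Embed the vectors constructed above into the second block. For small $s>0$ consider

$$
V_j=\operatorname{span}\{e_i+sy_0\}+W_j=\operatorname{span}\{e_i+sy_j\}+W_j.
$$

The smallest Ritz value of $H$ in $V_j$ satisfies $0\le\varepsilon_j\le s^2t^{2j}<1$. Its Ritz vector therefore has the form $x_j=e_i+sy_j+v$ with $v\in W_j$. From $r_j\perp v$ and $g_j\perp v$ we get

$$
(v,(H_+-\varepsilon_j)v)=s\varepsilon_j(v,y_j).
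$$

Thus $\|v\|=O(s^3)$, and

$$
\varepsilon_j=s^2t^{2j}\big(1+O(s^2)\big),\qquad r_j=sg_j+O(s^2).
$$

This gives the asserted limits as $s\to0$. It remains to show that Algorithm 1 can generate these subspaces.

If $\gamma>0$, then $\Phi(t)<\beta$. By (25), for small $s$ the orthogonal projection $f_j'$ of $r_j$ onto $\operatorname{span}\{f_j\}$ satisfies $\|f_j'-r_j\|=\gamma_j\|r_j\|$ with $\gamma_j<\gamma$. Let $R_j$ be a reflection, or the identity, which maps $\gamma_jr_j$ to $f_j'-r_j$. Then $C_j=I+\gamma_jR_j$ is symmetric positive definite, satisfies (7), and maps $r_j$ to $f_j'\ne0$. So $B_j^{-1}=A^{-1/2}C_jA^{-1/2}$ produces $V_{j+1}$.

If $\gamma=0$, then $\Phi(t)=0$, and (25) gives $f_j=g_j$. Hence $HV_j\subseteq\operatorname{span}\{g_0,\dots,g_j\}=W_{j+1}$, so $r_j\in V_{j+1}$. In this case $B_j=A$ produces $V_{j+1}$.

The last assertions follow by taking $t$ close to $q$ and noting that the factor in (23) is at most $4q^{2m}$. □

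## 5. Conclusion

For the non-truncated iteration with flexible preconditioning and $\lambda_i<\theta_0<\lambda_{i+1}$, the worst-case convergence factor is the solution $q$ of $\Phi(q)=-\log(1-\gamma^2)$. It connects the two limits treated in [11], namely the Chebyshev factor at $\gamma=0$ and stationarity as $\gamma\to1$. The Ritz value error is bounded by $Cq^{2m}$ times the initial error, uniformly over the whole interval and for arbitrary multiplicities.

The best constant $C(\kappa,\gamma)$ has not been determined here. The proofs use the orthogonality of each residual to all earlier iterates, so they do not carry over to truncated schemes such as LOPCG.
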